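# Revisiting Equitable Display Ranking: A Short Proof of the Guarantee for Balancing Algorithms

Claude

*Autonomous unpublished manuscript*

Manshadi et al. (2023) study online display ranking on a platform that values a sign-up at 1 until an opportunity reaches its equity threshold, and at $\gamma\in[0,1]$ afterward. Their main theorem bounds the competitive ratio of every balancing algorithm whose penalty function is non-increasing with values in $[0,1]$. The benchmark knows the arrival sequence but not the volunteers' realized choices. We give a short, self-contained proof of this theorem with the same constants and no added assumptions. As the algorithm runs, we mark down the value of the benchmark's remaining sign-ups. A one-period estimate then telescopes to an inequality that does not involve $\gamma$, and the theorem follows by comparing coefficients. The proof needs no linear program, no coupling of the algorithm with the benchmark, and no comparison of their final allocations.

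*Key words*: online matching, balancing algorithms, competitive analysis, local ratio

## 1. Introduction

Volunteer recruiting platforms decide which opportunities each visitor sees first. If the most appealing opportunities always come first, a few nonprofits collect many sign-ups while others collect none. A *balancing algorithm* counters this by discounting each opportunity according to the sign-ups it has already received. In their work with VolunteerMatch, Manshadi et al. (2023) prove a worst-case guarantee for this entire class of algorithms, under an objective that mixes efficiency and equity. The guarantee is a product $\alpha\cdot\beta\cdot\kappa$ of three explicit constants (Theorem 1 below).

Their proof runs the algorithm and a clairvoyant benchmark on a common sample path and defines two families of pseudo-rewards. One lemma compares the pseudo-rewards with the algorithm, and a second compares them with the benchmark. The second lemma carries most of the work. It passes to the algorithm's final fill rates, and then proves an inequality for every pair of final sign-up counts by comparing a linear function with a piecewise-linear one. This leads to our question: *can the full guarantee be read off from a single period of the algorithm's own run?*

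We show that it can, using two observations.

**Marking Down the Benchmark.** We initially offer the benchmark $\kappa$ for each sign-up within an opportunity's threshold. Whenever the algorithm obtains such a sign-up, we lower the offer for that opportunity. The definition of $\kappa$ says precisely that the offer never exceeds the weight that the algorithm currently places on the opportunity. As a result, the benchmark's remaining pay falls in each period by an amount that the algorithm's sign-ups in that same period cover, in expectation. This one estimate replaces both lemmas. The benchmark enters only through a deterministic affine function, so there is just one random process to follow.

**Removing the Efficiency Weight.** The estimate involves neither the efficiency weight $\gamma$ nor the constants $\alpha$ and $\beta$. It yields a single inequality between expected sign-up counts (Proposition 1), which gives the theorem for every $\gamma$ in one line.

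Section 1.1 reviews related work. Section 2 presents the model and the results, and Section 3 concludes. Appendix A contains the complete proofs, which invoke no outside result.

### 1.1. Further Related Work

Balancing algorithms go back to Kalyanasundaram and Pruhs (2000) and Mehta et al. (2007). They are usually analyzed by fitting a dual solution to a relaxation of the offline problem, as in Buchbinder et al. (2007) for budgeted allocation, Devanur and Jain (2012) for concave returns, and Golrezaei et al. (2014) for assortments. Huang et al. (2024) present a short dual-fitting analysis for fractional matching, and Patton (2025) treats fractional allocation with concave, diminishing-returns objectives through Fenchel duality. The only earlier proof we know of Theorem 1 in its full generality is that of Manshadi et al. (2023), which uses the LP-free certificates of Goyal and Udwani (2019) and Goyal et al. (2020). Niazadeh and Udwani (2026) survey both frameworks.

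Our proof draws on two other ideas. Lowering weights step by step and bounding the resulting loss to the optimum is the local-ratio technique of Bar-Yehuda and Even (1985). Charging the decline of a residual optimum to the current decision is a familiar way to prove that myopic algorithms are $1/2$-competitive (Lehmann et al. 2006, Chan and Farias 2009).

We also keep the standard split of a unit reward into $\psi$ and $1-\psi$, where $\psi$ is the penalty function. This split comes from primal-dual analyses and is built into the definition of $\kappa$. Indeed, our total markdown for an opportunity, multiplied by its threshold, equals the pseudo-reward $\theta_i$ of Manshadi et al. (2023). This reflects the close relation between local-ratio and primal-dual arguments (Bar-Yehuda et al. 2004). Theorem 1 and Corollary 1 are due to Manshadi et al. (2023). Our contribution is the shorter route to them through Proposition 1.

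## 2. Balancing Algorithms for Online Display Ranking

Section 2.1 recalls the model of Manshadi et al. (2023). Section 2.2 states their guarantee and the inequality from which we derive it.

### 2.1. Model

**Model Dynamics.** There are $n$ opportunities and $T$ volunteers, who arrive in the order $t=1,\dots,T$. Volunteer $t$ is shown a ranking $\vec S$ from the set $\mathcal S$ of permutations of the opportunities, and signs up for at most one opportunity. Conditional on the past and on the ranking shown, the volunteer chooses opportunity $i$ with probability $\phi_{i,t}(\vec S)$. The choice functions $\phi_{i,t}$ are arbitrary.

A *policy* selects each ranking, possibly at random, using the instance and the outcomes of earlier periods. It is *online* if it uses no information about later volunteers.

**Platform Objective.** Opportunity $i$ has an integer equity threshold $m_i\ge1$. We call its first $m_i$ sign-ups *regular* and all later ones *excess*. For a policy $\pi$, let $N^\pi$ and $M^\pi$ be the expected total numbers of regular and excess sign-ups, respectively. The platform puts weight $\gamma\in[0,1]$ on efficiency, $N^\pi+M^\pi$, and weight $1-\gamma$ on equity, $N^\pi$. The value of $\pi$ is therefore
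$$N^\pi+\gamma M^\pi .$$

**Performance Metric.** The clairvoyant benchmark OPT is a policy of maximum value. It knows all the choice functions in advance, but it observes a volunteer's choice only after showing the ranking.

**Definition 1 (Competitive Ratio)** *For an integer $\underline m\ge1$ and $\gamma\in[0,1]$, the competitive ratio $CR(\pi,\underline m,\gamma)$ of an online policy $\pi$ is the largest $c$ such that*
$$N^\pi+\gamma M^\pi\ \ge\ c\,\big(N^{\rm OPT}+\gamma M^{\rm OPT}\big)$$
*on every instance with efficiency weight $\gamma$ whose thresholds are all at least $\underline m$.*

### 2.2. Algorithm Analysis

**Definition 2 (Balancing Algorithms)** *A penalty function is a non-increasing map $\psi:\mathbb R_+\to[0,1]$. The balancing algorithm BAL with penalty function $\psi$ shows volunteer $t$ a ranking*
$$\vec S_t\in\operatorname*{argmax}_{\vec S\in\mathcal S}\ \sum_{i=1}^n\psi(Z_{i,t-1}/m_i)\,\phi_{i,t}(\vec S),\tag{1}$$
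*where $Z_{i,t-1}$ counts the sign-ups that BAL obtained for opportunity $i$ from the first $t-1$ volunteers. Ties are broken arbitrarily.*

Write $\psi(\infty)=\lim_{x\to\infty}\psi(x)$, and define
$$\kappa=\inf_{m\ge\underline m,\ z\ge0}\left\{\psi(z/m)+\frac1m\sum_{k=1}^{\min\{z,m\}}\Big(1-\psi\big((k-1)/m\big)\Big)\right\},\tag{2}$$
where $m$ and $z$ range over integers. (The original statement writes a minimum. We use an infimum because it need not be attained.)

**Theorem 1 (Guarantee for Balancing Algorithms; Manshadi et al. 2023)** *For every penalty function $\psi$, every integer $\underline m\ge1$, and every $\gamma\in[0,1]$,*
$$CR({\rm BAL},\underline m,\gamma)\ \ge\ \alpha\cdot\beta\cdot\kappa,\qquad\text{where}\quad\alpha=\min\Big\{1,\frac{\gamma}{\psi(1)}\Big\},\quad\beta=\min\Big\{1,\frac{\psi(\infty)}{\gamma\,\psi(0)}\Big\}.$$
*A minimum that contains a zero denominator is read as 1.*

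We obtain Theorem 1 from the following statement, in which the efficiency weight plays no role.

**Proposition 1 (Comparison of Sign-up Counts)** *For every penalty function $\psi$, every instance whose thresholds are all at least $\underline m$, and every policy $\pi$, online or not,*
$$N^{\rm BAL}+\psi(1)\,M^{\rm BAL}\ \ge\ \kappa\,N^\pi+\psi(\infty)\,M^\pi.\tag{3}$$

The proof, in Appendix A.1, has two steps. (i) We mark down the pay that $\pi$ has yet to collect, so that it starts at the right side of (3) and ends at zero. (ii) We check that its expected decline in each period is at most that period's contribution to the left side.

Appendix A.2 then deduces Theorem 1. The factor $\alpha$ converts the left side of (3) into the value of BAL, and the factor $\beta\kappa$ converts the right side into the value of OPT.

For completeness, we also recover the guarantee for the exponential penalty function. The proof, in Appendix A.3, sums a geometric series.

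**Corollary 1 (Exponential Penalty; Manshadi et al. 2023)** *For every integer $\underline m\ge1$ and every $\gamma\in[0,1]$, the penalty function $\psi(x)=1-(1-\gamma)e^{\min\{x,1\}-1}$ gives*
$$CR({\rm BAL},\underline m,\gamma)\ \ge\ e^{-1/\underline m}\cdot\frac{e-1+\gamma}{e}.$$

## 3. Conclusion

The guarantee for balancing algorithms rests on two facts about the benchmark. None of its rankings scores higher than the algorithm's ranking under the algorithm's current weights, and it obtains at most $m_i$ regular sign-ups for opportunity $i$. Marking down the benchmark's remaining pay lets us use both facts within a single period. It also explains the constants: $\kappa$ is the largest initial offer that the markdowns always keep at or below the algorithm's weights, while $\alpha$ and $\beta$ only convert sign-up counts into objective values.

## Appendix A: Proofs for Section 2.2

### A.1. Proof of Proposition 1

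**Step (i): Marking Down the Remaining Pay.** Fix $\pi$. For $\mathbf w\in\mathbb R^n$, let $R_t(\mathbf w)$ be the expected pay that $\pi$ collects from volunteers $t+1,\dots,T$ if each regular sign-up for $i$ pays $w_i$ and each excess sign-up pays $\psi(\infty)$. The policy $\pi$ runs from period 1 and does not depend on $\mathbf w$, so $R_t$ is a deterministic affine function. Note that $R_0(\kappa,\dots,\kappa)$ is the right side of (3), and that $R_T\equiv0$.

Now run BAL, starting with $w_i=\kappa$ for all $i$. When BAL obtains its $k$-th sign-up for $i$, with $k\le m_i$, lower $w_i$ by $\big(1-\psi((k-1)/m_i)\big)/m_i$. By (2) with $m=m_i$, we have $w_i\le\psi(z/m_i)$ whenever BAL has $z$ sign-ups for $i$.

**Step (ii): Bounding the Decline in One Period.** Condition on the run of BAL up to the moment it shows $\vec S_t$. Let $p_i=\psi(Z_{i,t-1}/m_i)$, let $\mathbf w$ be the current vector, and let $\mathbf w'$ be the random vector after period $t$.

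The difference $R_{t-1}(\mathbf w)-R_t(\mathbf w)$ is the expected pay of $\pi$ from volunteer $t$. A sign-up for $i$ pays $w_i$ or $\psi(\infty)$, and both are at most $p_i$. Hence, by (1),
$$R_{t-1}(\mathbf w)-R_t(\mathbf w)\ \le\ \max_{\vec S\in\mathcal S}\sum_i p_i\,\phi_{i,t}(\vec S)\ =\ \sum_i p_i\,\phi_{i,t}(\vec S_t).\tag{4}$$

Since $\pi$ obtains at most $m_i$ regular sign-ups for $i$, lowering $w_i$ by $(1-p_i)/m_i\ge0$ lowers $R_t$ by at most $1-p_i$. Hence
$$\mathbb E\big[R_t(\mathbf w)-R_t(\mathbf w')\big]\ \le\sum_{i:\,Z_{i,t-1}<m_i}(1-p_i)\,\phi_{i,t}(\vec S_t).\tag{5}$$

Adding (4) and (5), and using $p_i\le\psi(1)$ when $Z_{i,t-1}\ge m_i$, we obtain
$$\mathbb E\big[R_{t-1}(\mathbf w)-R_t(\mathbf w')\big]\ \le\sum_{i:\,Z_{i,t-1}<m_i}\phi_{i,t}(\vec S_t)\ +\ \psi(1)\sum_{i:\,Z_{i,t-1}\ge m_i}\phi_{i,t}(\vec S_t).$$

The two sums are the conditional probabilities that BAL obtains a regular and an excess sign-up in period $t$. Take expectations and sum over $t$. The left side telescopes to $\kappa N^\pi+\psi(\infty)M^\pi$, and the right side adds up to $N^{\rm BAL}+\psi(1)M^{\rm BAL}$. $\square$

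### A.2. Proof of Theorem 1

Every term in (2) is non-negative, and taking $z=0$ shows that $0\le\kappa\le\psi(0)$. The definitions of $\alpha,\beta\in[0,1]$ then give $\alpha\psi(1)\le\gamma$ and $\beta\kappa\gamma\le\beta\psi(0)\gamma\le\psi(\infty)$, including when a denominator is zero. By Proposition 1 with $\pi={\rm OPT}$,
$$N^{\rm BAL}+\gamma M^{\rm BAL}\ \ge\ \alpha\big(N^{\rm BAL}+\psi(1)M^{\rm BAL}\big)\ \ge\ \alpha\big(\kappa N^{\rm OPT}+\psi(\infty)M^{\rm OPT}\big)\ \ge\ \alpha\beta\kappa\big(N^{\rm OPT}+\gamma M^{\rm OPT}\big).\qquad\square$$

### A.3. Proof of Corollary 1

Here $\psi(1)=\psi(\infty)=\gamma$, so $\alpha=\beta=1$. Since $\psi$ is constant on $[1,\infty)$, it suffices to consider $z\le m$ in (2). Summing the geometric series gives
$$\frac1m\sum_{k=1}^{z}\Big(1-\psi\big((k-1)/m\big)\Big)=\frac{\psi(0)-\psi(z/m)}{m\,(e^{1/m}-1)}\ \ge\ e^{-1/\underline m}\big(\psi(0)-\psi(z/m)\big).$$
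The inequality holds because $1-e^{-1/m}\le1/m$ implies $m(e^{1/m}-1)\le e^{1/m}\le e^{1/\underline m}$. Adding $\psi(z/m)\ge e^{-1/\underline m}\psi(z/m)$ yields $\kappa\ge e^{-1/\underline m}\psi(0)=e^{-1/\underline m}(e-1+\gamma)/e$. Theorem 1 completes the proof. $\square$
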